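# Functional Central Limit Theorem for Two Timescale Stochastic Approximation with Step Sizes $1/n$ and $1/(n\log n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the faster step size of a two timescale stochastic approximation is of order $1/n$, the noise is smaller than every power of the ratio of the step sizes, and the usual central limit theorems do not apply. Under a nonresonance condition, we show that the iterates are then shadowed by a random orbit of the noiseless recursion, whatever the slow dynamics may be. The fast and slow fluctuations about this orbit converge jointly, on a single clock, to a conditionally Gaussian stationary process. In general they do not decouple, and the slow one anticipates the noise. Without nonresonance, the tracking error is governed by a reflected differential equation. As a consequence, the algorithm can converge, despite nondegenerate noise, to a cycle along which the fast equilibrium is unstable for a fixed part of every period.

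## 1 Introduction

The scheme of Robbins and Monro (1951) locates a zero of a function that can only be evaluated with noise, by taking a step of size $a(n)$ along the $n$th evaluation. On the clock $\sum a(n)$, its iterates follow an ordinary differential equation (o.d.e.), and a functional central limit theorem (FCLT) describes their deviation from it. In the two timescale version (Borkar, 1997), a second iterate with step sizes $b(n)=o(a(n))$ runs alongside the first. A textbook choice (Borkar, 2022) is

$$a(n)=\frac1n,\qquad b(n)=\frac1{n\log n}.\tag{1}$$

Faizal and Borkar (2023) organize their study of two timescale fluctuations around the constant
$$\varphi=\lim_{n\to\infty}\left(\frac1{a(n+1)}-\frac1{a(n)}\right).$$
They treat $\varphi=0$ first and $\varphi\ne0$ in a separate section. They end by observing that for $\varphi>0$ their slow limit equation is unstable, which blocks their central limit theorem. In addition, their standing conditions $b(n)=o(a(n)^{3/2})$ and $\sum b(n)=\infty$ cannot both hold when $\varphi>0$. Since (1) has $\varphi=1$, it is natural to ask:

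*When $\varphi>0$, about what do the iterates fluctuate, and by how much?*

The answer differs from the case $\varphi=0$ in three ways.

1. The equilibrium of the fast o.d.e. is not an adequate centering, even after any fixed number of corrections. The right centering is a random noiseless orbit, which is essentially unique.
2. The slow fluctuation has size $b(n)/\sqrt{a(n)}$, moves on the fast clock, and is in general correlated with the fast fluctuation. Its limit equation is indeed unstable, and the algorithm selects the solution obtained by integrating from the future (Theorem 1).
3. The size of the fast error depends on the past trajectory of the slow iterate, and not only on the current Jacobian. We bound its exponent in every dimension and determine it for a scalar fast iterate. This gives a criterion for the permanent tracking of an intermittently unstable equilibrium (Theorem 6).

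### 1.1 Prior work

Konda and Tsitsiklis (2004) proved a central limit theorem for linear two timescale schemes, and Mokkadem and Pelletier (2006) for nonlinear ones. Markov noise was treated by Hu, Doshi and Eun (2024) and Wang and Zhang (2026). All of these concern convergence to a point.

The closest FCLT is that of Han, Li, Liang and Zhang (2024), who obtain separate Ornstein–Uhlenbeck limits at scales $\sqrt{a(n)}$ and $\sqrt{b(n)}$. They require $1/b(n+1)-1/b(n)$ to be bounded, which is impossible when $\varphi>0$. They also report an error in the derivation of the slow limit in Faizal and Borkar (2023). No result of either paper is used here. Sarkar and Aggarwal (2026) study a loss of decoupled rates caused by nonlinear terms, whereas the coupling found here already occurs in linear schemes.

For one timescale with step size $1/n$, the threshold $-1/2$ for the eigenvalues of the Jacobian is classical; see Zhang (2016). Gaussian fluctuations about a random centering go back to Heyde (1977) and appear for urns in Müller (2016). Shadowing by o.d.e. trajectories is due to Hirsch (1994) and Benaïm (1996), under a condition on the expansion rate of the flow. We need no such condition on the slow flow.

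Delayed loss of stability in analytic slow–fast o.d.e.s is due to Neishtadt (1987), whose iteration we adapt in Appendix A. Berglund and Gentz (2002) showed for the pitchfork bifurcation that noise destroys the delay unless it is exponentially small. Our starting point is that (1) produces exactly such noise, since $\sqrt{a(n)}=\exp(-a(n)/2b(n))$. Borkar (2025) raises the question of which invariant measures of the fast o.d.e. the noise selects. Theorem 6 shows that unstable equilibria cannot be discarded in general, in contrast with the single timescale result of Pemantle (1990).

### 1.2 Problem description

For $x_n\in\mathbb R^{d_1}$ and $y_n\in\mathbb R^{d_2}$, consider

$$\begin{aligned}x_{n+1}&=x_n+a(n)\big(h(x_n,y_n,Y_n)+M^f_{n+1}\big),\\ y_{n+1}&=y_n+b(n)\big(g(x_n,y_n,Y_n)+M^s_{n+1}\big).\end{aligned}\tag{2}$$

Write $z=(x,y)\in\mathbb R^d$, $H=(h,g)$, $M=(M^f,M^s)$ and $D_n=\operatorname{diag}(a(n)I,b(n)I)$. The Markov noise $Y_n$ takes finitely many values. Its kernel $p_z$ has stationary law $\pi_z$, and we put
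$$\bar H(z)=(\bar h(z),\bar g(z))=\sum_i\pi_z(i)H(z,i).$$
Let $\lambda$ be a $C^1$ map with $\bar h(\lambda(y),y)=0$. The slow o.d.e. is $\dot y=\bar f(y):=\bar g(\lambda(y),y)$. It may have cycles or chaotic attractors.

### 1.3 Technical assumptions

Let $\mathcal F_n=\sigma(z_m,Y_m,M_m;\ m\le n)$ and $\epsilon_n=b(n)/a(n)$.

**(A1)** The step sizes are positive, $\varphi\in(0,\infty)$, $\epsilon_n\to0$, and $n(\epsilon_{n+1}/\epsilon_n-1)\to0$.

**(A2)** Each $H(\cdot,i)$ is $C^1$ and has at most linear growth.

**(A3)** $P(Y_{n+1}=j\mid\mathcal F_n)=p_{z_n}(j|Y_n)$, where $p_z$ is irreducible and $C^1$ in $z$.

**(A4)** Given $\mathcal F_n$, the vector $M_{n+1}$ is independent of $Y_{n+1}$. It has mean zero, covariance $Q_0(z_n)$ with $Q_0$ locally Lipschitz, and fourth moment at most $K(1+\|z_n\|^4)$.

**(A5)** Almost surely, $\sup_n\|z_n\|<\infty$ and $x_n-\lambda(y_n)\to0$.

**(A6)** Almost surely, every limit point $y$ of $\{y_n\}$ is *nonresonant*: $\nabla_x\bar h(\lambda(y),y)$ has no eigenvalue with real part $-\varphi/2$.

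**Remark 1.** The step sizes (1) satisfy (A1). If $\varphi>0$, $\epsilon_n\to0$ and $\sum b(n)=\infty$, then zero is the only possible value of the last limit in (A1). Under (A1), $a(n)\sim1/(\varphi n)$ and $\epsilon_n=n^{o(1)}$.

**Remark 2.** For bounded iterates, (A5) is the conclusion of the usual convergence theorem when $\lambda(y)$ is globally asymptotically stable (Borkar, 2022, Chapter 8).

### 1.4 Notation

The fast clock is $t(n)=\sum_{k<n}a(k)\sim\varphi^{-1}\log n$. The constant $K$ may change from line to line. Put

$$A(y)=\nabla_x\bar h(\lambda(y),y),\quad C(y)=\nabla_x\bar g(\lambda(y),y),\quad L(y)=\begin{pmatrix}A(y)+\frac\varphi2I&0\\ C(y)&\frac\varphi2I\end{pmatrix}.$$

Thus $y$ is nonresonant exactly when $L(y)$ has no eigenvalue on the imaginary axis.

Let $V$ solve the Poisson equation
$$V(z,i)-\sum_jp_z(j|i)V(z,j)=H(z,i)-\bar H(z),$$
with $V(z,i_0)=0$ for a fixed state $i_0$. By Cramer's rule, $\pi_z$ and $V$ are $C^1$ in $z$. Define

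$$\Theta(z,i)=Q_0(z)+\operatorname{Cov}_{j\sim p_z(\cdot|i)}V(z,j),\qquad Q(z)=\sum_i\pi_z(i)\Theta(z,i).$$

The upper left $d_1\times d_1$ block of $Q$ is denoted by $Q_f$.

A *noiseless orbit* is a sequence satisfying $\bar z_{n+1}=\bar z_n+D_n\bar H(\bar z_n)$ for all large $n$. The fluctuations about it are

$$u_n=\frac{x_n-\bar x_n}{\sqrt{a(n)}},\qquad w_n=\frac{\sqrt{a(n)}}{b(n)}\,(y_n-\bar y_n).\tag{3}$$

Equivalently, $U_n:=(u_n,w_n)=S_n^{-1}(z_n-\bar z_n)$, where $S_n=D_n/\sqrt{a(n)}$.

A *shadow* is a random noiseless orbit with $\|z_n-\bar z_n\|\le n^{-1/2+o(1)}$ a.s., that is, with $\|U_n\|\le n^{o(1)}$ a.s.

Let $U(\cdot)$ be the piecewise linear function with $U(t(n))=U_n$, held constant before its first node. Set $\tilde U^n(t)=U(t(n)+t)$ for $t\in\mathbb R$.

### 1.5 Main results

For comparison, Mokkadem and Pelletier (2006) take $a(n)\propto n^{-p}$ and $b(n)\propto n^{-q}$ with $1/2<p<q\le1$. At a stable equilibrium, their errors divided by $\sqrt{a(n)}$ and $\sqrt{b(n)}$ converge to *independent* Gaussian vectors. For $\varphi>0$ we obtain the following.

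**Theorem 1.** *Assume (A1)–(A6).*

*(i) A shadow exists. For any two shadows, the corresponding $U_n$ differ a.s. by $O(n^{-\kappa'})$ for some random $\kappa'>0$.*

*(ii) For a shadow, the laws of $(y_n,\tilde U^n)$ are tight in $\mathbb R^{d_2}\times C(\mathbb R;\mathbb R^d)$. For every limit point in law $(y^*,u^*,w^*)$, the pair $(u^*,w^*)$ is, conditionally on $y^*$, the stationary solution of*

$$\begin{aligned}du^*&=\big(A(y^*)+\tfrac\varphi2I\big)u^*\,dt+dB^f,\\ dw^*&=\big(\tfrac\varphi2w^*+C(y^*)u^*\big)\,dt+dB^s.\end{aligned}\tag{4}$$

*Here $B=(B^f,B^s)$ is a two-sided Brownian motion with covariance $Q(\lambda(y^*),y^*)$.*

Let $P_-$ and $P_+$ be the stable and unstable spectral projections of $L=L(y^*)$. The stationary solution is

$$U^*(t)=\int_{-\infty}^te^{(t-s)L}P_-\,dB(s)-\int_t^\infty e^{(t-s)L}P_+\,dB(s).\tag{5}$$

In particular,
$$w^*(t)=-\int_t^\infty e^{-\varphi(s-t)/2}\big(C(y^*)u^*(s)\,ds+dB^s(s)\big).$$
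If the slow update has no noise of its own, then $w^*$ solves an o.d.e. driven by $u^*$. This is the kind of limit that Faizal and Borkar envisaged, with a different centering and scaling.

## 2 Proofs

### 2.1 Preliminaries

#### 2.1.1 Decomposition

This subsection uses only (A1)–(A4). Fix $R>0$ and a compactly supported $C^1$ function $\chi:\mathbb R^d\to[0,1]$ equal to one on $\{\|z\|\le R+1\}$. Fix $n_0\ge1$ with $a(n)\le1$ for $n\ge n_0$. The total noise is
$$\Xi_{n+1}=H(z_n,Y_n)-\bar H(z_n)+M_{n+1}.$$
Starting from $W_{n_0}=Z_{n_0}=0$, define

$$W_{n+1}=W_n+S_{n+1}^{-1}D_n\chi(z_n)\Xi_{n+1},\qquad Z_{n+1}=(1-a(n))Z_n+W_{n+1}-W_n.$$

Interpolate $W$ on the fast clock and put $\tilde W^n(t)=W(t(n)+t)-W_n$. By (A1),

$$S_{n+1}^{-1}S_n=\big(1+\tfrac\varphi2a(n)\big)I+o(a(n)).\tag{6}$$

**Lemma 2.** *(i) There is a constant $K$, independent of $j$ and $n_0$, such that*
$$E\Big[\max_{n\ge n_0,\ j\le t(n)\le j+1}\|Z_n\|^4\ \Big|\ \mathcal F_{n_0}\Big]\le K.$$

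*(ii) Fix $T>0$. Almost surely on $\{\limsup\|z_n\|\le R,\ \bar h(z_n)\to0\}$, the Prokhorov distance between the law of $\tilde W^n|_{[0,T]}$ given $\mathcal F_n$ and the law of Brownian motion with covariance $Q(z_n)$ tends to zero.*

*Proof.* We use the decomposition of Benveniste, Métivier and Priouret (1990). With $\tilde V=\chi V$,

$$\chi(z_k)\Xi_{k+1}=\xi_{k+1}+\tilde V(z_k,Y_k)-\tilde V(z_{k+1},Y_{k+1})+r_{k+1},\tag{7}$$

where
$$\begin{aligned}\xi_{k+1}&=\chi(z_k)M_{k+1}+\tilde V(z_k,Y_{k+1})-\sum_jp_{z_k}(j|Y_k)\tilde V(z_k,j),\\ r_{k+1}&=\tilde V(z_{k+1},Y_{k+1})-\tilde V(z_k,Y_{k+1}).\end{aligned}$$
The $\xi_{k+1}$ are martingale differences with bounded conditional fourth moments and conditional covariance $\chi(z_k)^2\Theta(z_k,Y_k)$.

Since $\tilde V$ is Lipschitz with compact support,
$$\|\tilde V(z',i)-\tilde V(z,i)\|\le K\|z'-z\|/(1+\|z\|).$$
Hence $E[\|r_{k+1}\|^4|\mathcal F_k]\le Ka(k)^4$. By (6), the weights $S_{k+1}^{-1}D_k$ equal $\sqrt{a(k)}(I+O(1/k))$ and have increments $O(k^{-3/2})$. Summation by parts gives

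$$E\Big[\sup_{m\ge n}\Big\|W_m-W_n-\sum_{k=n}^{m-1}S_{k+1}^{-1}D_k\xi_{k+1}\Big\|^4\ \Big|\ \mathcal F_n\Big]\le Kn^{-2}.\tag{8}$$

(i) Let $O_i$ be the oscillation of $W$ on $[i,i+2]$. By (8) and Burkholder's inequality, $E[O_i^4|\mathcal F_{n_0}]\le K$. We have
$$Z_n=\sum_{k=n_0}^{n-1}\Big(\prod_{l=k+1}^{n-1}(1-a(l))\Big)(W_{k+1}-W_k).$$
The weights increase with $k$ and are at most $e^{t(k+1)-t(n)}$. Group the terms by $i=\lfloor t(k)\rfloor$ and apply Abel's inequality to each group. This gives $\|Z_n\|\le K\sum_{i\le t(n)}e^{i-t(n)}O_i$, and (i) follows from Minkowski's inequality.

(ii) Fix a sample point in the stated event and a subsequence along which $z_n\to z^*$, so that $\bar h(z^*)=0$. Work under the regular conditional laws given $\mathcal F_n$ at this sample point.

Until $z_k$ leaves the ball of radius $R+1$,
$$z_k-z_n=\sum_{l=n}^{k-1}D_l\bar H(z_l)+\sum_{l=n}^{k-1}D_l\chi(z_l)\Xi_{l+1}.$$
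By (7), the supremum of the second sum is $O(n^{-1/2})$ in $L^4$. Also $\|D_l\bar H(z_l)\|\le Ka(l)(\|z_l-z^*\|+\epsilon_l)$. Gronwall's inequality shows that $z_k\to z^*$ in probability, uniformly for $0\le t(k)-t(n)\le T+1$.

Now apply (7) with $\Theta$ in place of $H$, with $\chi^2$ in place of $\chi$, and with $M=0$. The partial sums of $a(k)\chi(z_k)^2(\Theta(z_k,Y_k)-Q(z_k))$ from $n$ onward tend to zero uniformly, in probability. So the predictable covariance of the martingale in (8) at time $t(n)+t$ tends to $tQ(z^*)$. The fourth moment bound gives the Lindeberg condition. The martingale FCLT (Ethier and Kurtz, 1986, Theorem 7.1.4) and (8) finish the proof. ∎

For $\eta>0$ and a sequence $q=\{q_n\}$, put
$$\|q\|_{m,\eta}=\sup_ne^{-\eta|t(n)-t(m)|}\|q_n\|.$$
Summing over $j$ in Lemma 2(i), and using Markov's inequality and the Borel–Cantelli lemma, we get for every $\eta>0$

$$\sup_mE\|Z\|_{m,\eta}^4<\infty,\qquad \|Z_n\|\le n^\eta\ \text{ eventually, a.s.},\tag{9}$$

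$$P\big(\|Z_n\|\le n^\eta\ \text{for all }n\ge n_0\ \big|\ \mathcal F_{n_0}\big)\ge p_{n_0},\tag{10}$$

where $p_{n_0}$ is nonrandom and tends to one as $n_0\to\infty$.

Finally, let $\check z_n=(\check x_n,\check y_n)=z_n-S_nZ_n$. Whenever $\chi(z_n)=1$, the definitions and (6) give

$$\check z_{n+1}-\check z_n=D_n\bar H(z_n)+\big(S_n-(1-a(n))S_{n+1}\big)Z_n=D_n\big(\bar H(z_n)+O(n^{-1/2}\|Z_n\|)\big).\tag{11}$$

#### 2.1.2 Iterative equations for fluctuations

Now assume (A5) as well. The cutoff has no effect on $\{\sup\|z_n\|\le R\}$, whose probability tends to one with $R$. For the rest of Section 2 we therefore take $\chi\equiv1$. Lemma 2(ii) and the a.s. bound in (9) remain valid. Also, $\|Z\|_{m,\eta}$ is a.s. finite and is bounded in probability as $m\to\infty$.

By (9), (11) and $\epsilon_n\to0$, for every $T$,

$$\max\{\|y_k-y_n\|:|t(k)-t(n)|\le T\}\to0\quad\text{a.s.}\tag{12}$$

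The sequence $z_n-S_nU_n$ is a noiseless orbit exactly when, for large $n$,
$$U_{n+1}=S_{n+1}^{-1}\big(S_nU_n+D_n[\bar H(z_n)-\bar H(z_n-S_nU_n)]\big)+W_{n+1}-W_n.$$
The derivative of the first term with respect to $U_n$ is
$$S_{n+1}^{-1}S_n\big(I+a(n)\nabla\bar H(z_n-S_nU_n)\operatorname{diag}(I,\epsilon_nI)\big).$$
By (6) and (A5), this equals $I+a(n)(L(y_n)+o(1))$ a.s., uniformly on $\|U_n\|\le n^{1/4}$. The equation therefore reads

$$U_{n+1}=U_n+a(n)\big(L(y_n)U_n+e_n(U_n)\big)+W_{n+1}-W_n.\tag{13}$$

Here $e_n(0)=0$, and the Lipschitz constant of $e_n$ on the ball of radius $n^{1/4}$ tends to zero a.s.

### 2.2 Broad overview of the proof of Theorem 1

Equation (13) is unstable, so its initial value must be chosen using the future noise. We make this choice path by path, by the Lyapunov–Perron method. The same contraction estimate gives existence, uniqueness and tightness. A growth condition then identifies the limit. We use the following result.

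**Lemma 3** (Coppel, 1978, Lecture 6). *Let $L_t$, $t\ge0$, be a bounded continuous matrix function with $\sup_{|s-t|\le1}\|L_s-L_t\|\to0$ as $t\to\infty$. Suppose that, for large $t$, the real parts of its eigenvalues are bounded away from zero. Let $\dot X=L_tX$ with $X(0)=I$. Then there are a projection $P_0$ and constants $K,\kappa>0$ such that*
$$G(t,s):=\begin{cases}X(t)P_0X(s)^{-1},&t\ge s,\\-X(t)(I-P_0)X(s)^{-1},&t<s,\end{cases}$$
*satisfies $\|G(t,s)\|\le Ke^{-2\kappa|t-s|}$.*

### 2.3 Existence, uniqueness and tightness

Fix a sample path outside a null set. Let $y(t)$ interpolate $y_n$ linearly on the fast clock. By (A6) and (12), Lemma 3 applies to $L(y(t))$. Put
$$\Phi_n=X(t(n+1))X(t(n))^{-1}=I+a(n)(L(y_n)+o(1)).$$
For sequences indexed by $n\ge N$, define
$$(\mathcal Gq)_n=\sum_{k\ge N}a(k)G(t(n),t(k+1))q_k.$$
Then $(\mathcal Gq)_{n+1}=\Phi_n(\mathcal Gq)_n+a(n)q_n$. The bound on $G$ gives

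$$\|\mathcal Gq\|_{m,\eta}\le K'\|q\|_{m,\eta},\qquad m\ge N,\quad 0<\eta\le\kappa,$$

with $K'$ independent of $N$, $m$ and $\eta$.

**Existence.** Rewrite (13) as
$$U_{n+1}=\Phi_nU_n+a(n)\hat e_n(U_n)+W_{n+1}-W_n.$$
Compose $\hat e_n$ with the radial projection onto the ball of radius $n^{1/4}$. It then has a global Lipschitz constant $\ell_n\to0$. Choose $N$ with $K'\ell_n\le1/2$ for $n\ge N$.

The matrices $J_n=(\Phi_n-I)/a(n)+I$ are bounded, and the equation is equivalent to
$$U_{n+1}-Z_{n+1}=\Phi_n(U_n-Z_n)+a(n)\big(J_nZ_n+\hat e_n(U_n)\big).$$
It is therefore satisfied by a fixed point of
$$U\mapsto Z+\mathcal G\big(JZ+\hat e(U)\big).$$
This map is a contraction with constant $1/2$ in each norm $\|\cdot\|_{m,\eta}$. The underlying Banach spaces do not depend on $m$ and are nested in $\eta$, so they share one fixed point. It satisfies

$$\|U\|_{m,\eta}\le K''\|Z\|_{m,\eta},\qquad m\ge N,\quad0<\eta\le\kappa.\tag{14}$$

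Thus $\|U_n\|\le n^{o(1)}$, the projection is eventually inactive, and $z_n-S_nU_n$ is a shadow.

The choices can be made measurably. Take for $P_0$ the orthogonal projection onto the initial values of bounded solutions, and take the least suitable integers for $1/\kappa$, $K$ and $N$.

**Uniqueness.** Let $\Delta=U-U'$ for two shadows. After increasing $N$,
$$\Delta_{n+1}=\Phi_n\Delta_n+a(n)q_n,\qquad\|q_n\|\le\ell_n\|\Delta_n\|.$$
Hence $\Delta_n-(\mathcal Gq)_n=X(t(n))c$ for some vector $c$, and this sequence is $O(e^{\kappa t(n)})$. Multiplying it by $G(0,t(n))$ and letting $n\to\infty$ gives $(I-P_0)c=0$. So it is in fact $O(e^{-2\kappa t(n)})$. Consequently
$$\|\Delta\|_{m,\kappa}\le\tfrac12\|\Delta\|_{m,\kappa}+Ke^{-\kappa t(m)},$$
and $\|\Delta_m\|\le2Ke^{-\kappa t(m)}$. This proves Theorem 1(i).

**Tightness.** The random constants $K''$, $1/\kappa$ and $N$ are a.s. finite. By (14), $\|U\|_{m,\eta}$ is therefore bounded in probability as $m\to\infty$, for each fixed $\eta>0$.

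Apply Lemma 2(ii) at the last index $n'$ with $t(n')\le t(n)-T$, and use (12) and (A5). It follows that $(y_n,\tilde W^n)$ is tight. Its limit points have the form $(y^*,B)$, with $B$ as in Theorem 1. Summing (13) and using (12) gives

$$\sup_{|t|\le T}\Big\|\tilde U^n(t)-U_n-\int_0^tL(y_n)\tilde U^n(s)\,ds-\tilde W^n(t)\Big\|\to0\tag{15}$$

in probability. The integral term has a Lipschitz constant that is bounded in probability. Hence $\tilde U^n$ is tight.

### 2.4 Characterizing the limit

Let $(y^*,U^*,B)$ be a joint limit point. By (15), it satisfies (4) on all of $\mathbb R$. Weighted supremum norms are lower semicontinuous, so the bound on $\|U\|_{m,\eta}$ gives
$$\sup_te^{-\eta|t|}\|U^*(t)\|<\infty\quad\text{a.s., for every }\eta>0.$$

By (A5) and (A6), the distance from the spectrum of $L(y_n)$ to the imaginary axis has an a.s. positive lower limit. Thus $y^*$ is a.s. nonresonant. The process (5) is then defined, solves (4), and obeys the same growth bound. Its difference from $U^*$ has the form $e^{tL(y^*)}c$ and is subexponential in both time directions. This forces $c=0$ and completes the proof of Theorem 1. ∎

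## 3 The case when (A6) need not hold

When $y_n$ converges a.s. and the fast noise is nondegenerate, (A6) is necessary for tightness. This follows from the next statement.

**Proposition 4.** *Assume (A1)–(A5) and that $Q_f$ is positive definite. If $\{U_n\}$ is tight for some random noiseless orbit, then every limit in law $y^*$ of $y_n$ is a.s. nonresonant.*

*Proof.* Apply Gronwall's inequality to (13), up to the first exit from the ball on which $e_n$ is controlled. This shows that $\sup_{[0,T]}\|\tilde U^n\|$ is bounded in probability. As above, limit points solve (4) on $[0,\infty)$, and the family $\{U^*(t)\}_{t\ge0}$ is tight.

On the event that $y^*$ is resonant, take a unit row vector $l$ with $l(A(y^*)+\frac\varphi2I)=i\omega l$ and $\omega$ real. Then
$$e^{-i\omega t}lu^*(t)-lu^*(0)=\int_0^te^{-i\omega s}l\,dB^f(s).$$
The left side is tight. The right side is conditionally Gaussian with variance growing linearly. So the event is null. ∎

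Along a slow cycle, an eigenvalue may cross the resonant line in every period. To study this, assume only (A2)–(A4), and let
$$a(n)=\frac1{\varphi n},\qquad b(n)=\frac1{n\log n}\qquad\text{for large }n.$$
Let $\Gamma$ be a compact invariant set of the slow flow $\psi_t$. The branch $\lambda$ need only be defined near $\Gamma$, and it need not be stable. Put
$$\alpha(y)=\varphi^{-1}\max\operatorname{Re}\operatorname{spec}A(y),\qquad E_\Gamma=\{\operatorname{dist}(y_n,\Gamma)\to0,\ x_n-\lambda(y_n)\to0\}.$$

On the clock $\tau=\log n$, the noiseless scheme discretizes $\varphi x'=\bar h$, $\tau y'=\bar g$. The failure of a graph $x=\Lambda(y,\tau)$ to be invariant is measured by
$$\mathcal D\Lambda=\varphi^{-1}\bar h(\Lambda,y)-\partial_\tau\Lambda-\tau^{-1}\nabla_y\Lambda\;\bar g(\Lambda,y).$$
Let $\Lambda$ be $C^1$ for $y$ near $\Gamma$ and large $\tau$. We call it a *slow manifold of order $c>0$* if, uniformly in $y$, $\nabla_y\Lambda$ is bounded, $\Lambda\to\lambda$ as $\tau\to\infty$, and $\mathcal D\Lambda=O(e^{-c\tau})$. It is *exact* if $\mathcal D\Lambda=0$, and we then take $c=1$.

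**Lemma 5.** *(a) If $\lambda$ is constant, then $\Lambda=\lambda$ is exact.*

*(b) If $\bar H$ is $C^3$ and $A$ is Hurwitz on $\Gamma$, an exact slow manifold exists.*

*(c) Suppose that $\bar H$, $\lambda$ and $A^{-1}$ are holomorphic and bounded by $K_0$ on the complex domain $\{\operatorname{dist}(y,\Gamma)<4r,\ \|x-\lambda(y)\|<4r\}$. Then a slow manifold exists whose order $c>0$ depends only on $r$, $K_0$, $\varphi$ and the dimensions.*

Fix a slow manifold, and put $\gamma=\min(c,1/2)$ and $\beta_n=x_n-\Lambda(y_n,\log n)$. Let $\hat y_n$ be a nearest point of $\Gamma$ to $y_n$. Define the continuous function

$$\rho(y)=\max_{0\le s\le1}\Big\{-\gamma s+\int_s^1\alpha(\psi_{\log r}y)\,dr\Big\},\qquad y\in\Gamma.\tag{16}$$

The first term is the exponent of a disturbance introduced at time $n^s$. The second is the exponent of its amplification up to time $n$. A change of variables gives
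$$e^t\big(\rho(\psi_ty)+\gamma\big)=\sup_{t'\le t}\int_{t'}^te^v\big(\alpha(\psi_vy)+\gamma\big)\,dv.$$
This is Skorokhod's formula. Along slow trajectories, $\rho$ thus solves $\dot\rho=\alpha-\rho$, reflected at $-\gamma$.

**Theorem 6.** *(i) Almost surely on $E_\Gamma$, $\|\beta_n\|\le n^{\rho(\hat y_n)+o(1)}$.*

*(ii) Suppose that $\Gamma$ is asymptotically stable for the slow o.d.e. and $\max_\Gamma\rho<0$. Then there are $\delta'>0$ and constants $p_N\to1$ such that*
$$P(E_\Gamma\mid\mathcal F_N)\ge p_N\quad\text{on }\{\operatorname{dist}(y_N,\Gamma)\le\delta',\ \|\beta_N\|\le N^{-1/2}\}.$$
*In particular, $P(E_\Gamma)>0$ if the conditional laws of $M_{n+1}$ have full support.*

*(iii) Suppose that $d_1=1$, $\Lambda$ is exact, and $Q_f(\lambda(y),y)>0$ on $\Gamma$. Then*
$$\frac{\log|\beta_n|}{\log n}-\rho(\hat y_n)\to0\quad\text{in probability on }E_\Gamma.$$
*If, in addition, $\Gamma$ is a periodic orbit and $\max_\Gamma\rho>0$, then $P(E_\Gamma)=0$.*

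Lemma 5 and Theorem 6 are proved in the appendices. We do not prove a lower bound for $d_1>1$, nor decide the borderline case $\max\rho=0$.

In the examples below, $\varphi=1$, there is no Markov noise, and the $M_n$ are independent standard Gaussian vectors. The vector fields are specified near $\{0\}\times\Gamma$, where $\Gamma$ is the unit circle. With $\mathsf R$ the rotation by $\pi/2$, take $\bar g=\omega\mathsf Ry+(1-\|y\|^2)y$, and write $y^{(1)}$ for the first coordinate of $y$.

**Example 1 (tracking a repeller).** Let $\bar h=(ky^{(1)}-1)x-x^3$ with $k>0$, so that $\lambda=0$ and $\alpha=ky^{(1)}-1$. Since $|\int_s^1\cos(\theta+\omega\log r)\,dr|\le2/\omega$, we have $\rho\le-\frac12+2k/\omega$. Thus $P(E_\Gamma)>0$ whenever $\omega>4k$. For large $k$, the point $x=0$ repels the fast o.d.e. during nearly half of every slow period.

**Example 2 (no shadow).** In Example 1, take $k=3/4$ and $\omega=4$, so that $A<0$ all along $\Gamma$. We have $\rho>-1/2$ on the arc where $\alpha>-1/2$, and also for some time after leaving it. During that time the error exceeds $\sqrt{a(n)}$ by a power of $n$, although $A+\frac12<0$. Every noiseless orbit approaching the cycle has $|\bar x_n|\le n^{-1+k/\omega+o(1)}=o(n^{-1/2})$. By Theorem 6(iii) and the last argument of Appendix B, there is a.s. no shadow on $E_\Gamma$.

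**Example 3 (robustness).** Let $d_1=2$, $\omega=1$ and $\bar h=((\mu-1+y^{(1)})I+\mathsf R)x$. At $\mu=0$, $\alpha$ is negative on $\Gamma$ except at one point, so $\max\rho<0$ for every $\gamma>0$. The eigenvalues of $A$ are $\alpha\pm i$, and the cycle is hyperbolic. Hence $\lambda$ and $\Gamma$ persist under perturbations that are holomorphic and small on a fixed complex neighborhood, and Lemma 5(c) gives a common order $c$. By continuity of (16), $\max\rho<0<\max\alpha$ for small $\mu>0$ and all sufficiently small such perturbations. Permanent tracking of an intermittently unstable equilibrium therefore occurs for an open set of analytic systems.

## 4 A Central Limit Theorem

**Corollary 7.** *Assume (A1)–(A5). Suppose that $y_n\to y^*$ a.s. for a fixed $y^*$, and that $A+\frac\varphi2I$ is Hurwitz there. Evaluate $A$, $C$ and $Q$ at the limit. Then, for any shadow,*
$$(u_n,w_n)\Rightarrow(u,\ CA^{-1}u+\zeta),$$
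*where $u\sim N(0,\Sigma)$ and $\zeta\sim N(0,\tilde Q/\varphi)$ are independent, and*
$$(A+\tfrac\varphi2I)\Sigma+\Sigma(A+\tfrac\varphi2I)^\top+Q_f=0,\qquad\tilde Q=(-CA^{-1},\,I)\,Q\,(-CA^{-1},\,I)^\top.$$

*Proof.* By (4), $\zeta^*=w^*-CA^{-1}u^*$ satisfies $d\zeta^*=\frac\varphi2\zeta^*dt+d\tilde B$, where $\tilde B=B^s-CA^{-1}B^f$. Thus $\zeta^*(0)=-\int_0^\infty e^{-\varphi s/2}d\tilde B(s)$ depends only on future increments of $B$. By (5), $u^*(0)$ depends only on past increments. The covariances follow from these representations. ∎

The limiting cross-covariance is $CA^{-1}\Sigma$. If $Q_f$ is positive definite, the two fluctuations are asymptotically independent if and only if $C=0$.

**Example 4 (the centering cannot be truncated).** Take $h=y-x$ and $g=-y$, with independent standard Gaussian noise. For $n\ge2$, let
$$a(n)=\frac1{n+1},\qquad b(n)=1-\frac{\log n}{\log(n+1)}\sim\frac1{n\log n}.$$
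Then $y_n\log n$ converges a.s. to a variable $\varsigma$ that is nondegenerate Gaussian given $y_2$. Solving the noiseless recursion shows that the shadow satisfies $\bar y_n=\varsigma/\log n$ and $n\bar x_n=\varsigma\operatorname{li}(n)+O(1)$, where $\operatorname{li}$ is the logarithmic integral. Therefore
$$\sqrt n\Big(x_n-\varsigma\,\frac{\operatorname{li}(n)}n\Big)\Rightarrow N(0,1).$$
The function $\operatorname{li}(n)/n$ has the divergent expansion $\sum_{k\ge0}k!/(\log n)^{k+1}$. Centering at $\lambda(y_n)=y_n$ keeps only its first term, so $|x_n-\lambda(y_n)|/\sqrt{a(n)}\to\infty$ a.s. The same happens if any fixed number of terms is kept.

## Appendix A. Proof of Lemma 5

Part (a) is immediate.

For (b), consider
$$x'=\varphi^{-1}\bar h(x,y),\qquad y'=\varepsilon\sigma\bar g(x,y),\qquad\sigma'=-\varepsilon\sigma^2.$$
At $\varepsilon=0$, the graph $x=\lambda(y)$ is a normally hyperbolic manifold of equilibria. By Fenichel (1979, Theorem 9.1), for small $\varepsilon>0$ there is a nearby locally invariant $C^1$ graph $x=\Lambda_\varepsilon(y,\sigma)$ over a neighborhood of $\Gamma\times[-1,1]$. Invariance at $\sigma=0$ forces $\Lambda_\varepsilon(y,0)=\lambda(y)$. Fix such an $\varepsilon$ and take $\Lambda(y,\tau)=\Lambda_\varepsilon(y,1/(\varepsilon\tau))$.

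For (c), define
$$\Lambda_0=\lambda,\qquad\Delta_j=-\varphi A^{-1}\mathcal D\Lambda_j,\qquad\Lambda_{j+1}=\Lambda_j+\Delta_j.$$
Substitution gives
$$\begin{aligned}\mathcal D\Lambda_{j+1}={}&\varphi^{-1}\big[\bar h(\Lambda_{j+1},y)-\bar h(\Lambda_j,y)-A\Delta_j\big]-\partial_\tau\Delta_j\\&-\tau^{-1}\nabla_y\Delta_j\,\bar g(\Lambda_{j+1},y)-\tau^{-1}\nabla_y\Lambda_j\big[\bar g(\Lambda_{j+1},y)-\bar g(\Lambda_j,y)\big].\end{aligned}$$

Let $\theta>0$ be small and $T$ large, and put $J=\lfloor2\theta T\rfloor$. For $j\le J$, let $m_j$ be the supremum of $\|\mathcal D\Lambda_j\|$ on the complex domain
$$O_j=\big\{\operatorname{dist}(y,\Gamma)<r(3-j/J),\ |\tau-T|<T(3-j/J)/6\big\}.$$
Since $\mathcal D\lambda=-\tau^{-1}\nabla\lambda\,\bar f$, we have $m_0\le K/T$.

Suppose $m_i\le2^{-i}m_0$ for $i\le j<J$. Then $\|\Lambda_i-\lambda\|\le K/T$ on $O_j$ for $i\le j+1$. By Cauchy's estimates, differentiation on $O_{j+1}$ costs a factor $KJ/T$ in $\tau$ and $KJ$ in $y$. The identity above gives
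$$m_{j+1}\le K(1+J)T^{-1}m_j\le m_j/2,$$
provided $\theta$ is small and $T$ is large. Here $K$, and hence the choice of $\theta$, depends only on $r$, $K_0$, $\varphi$ and the dimensions. Thus $m_j\le2^{-j}m_0$ for all $j\le J$.

Let $\phi$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Set
$$\Lambda=\Lambda_j+\phi(\theta\tau-j)\Delta_j\qquad\text{for }j\le\theta\tau\le j+1.$$
Apply the estimates with $T=\tau$, and use Cauchy's estimates on $\operatorname{dist}(y,\Gamma)<r$. The function $\Lambda_j-\lambda$ and its $y$-derivative are $O(1/\tau)$. The functions $\mathcal D\Lambda_j$ and $\Delta_j$, and the first derivatives of $\Delta_j$, are $O(2^{-j})$. So $\Lambda$ is a slow manifold of order $\theta\log2$. ∎

## Appendix B. Proof of Theorem 6

Choose $R$ in Section 2.1.1 so that the ball of radius $R$ contains a neighborhood of the graph of $\lambda$ over $\Gamma$. Call $n\ge n_0$ *$\delta$-good* if
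$$\operatorname{dist}(y_n,\Gamma)\le\delta,\qquad\|x_n-\lambda(y_n)\|\le\delta,\qquad\|Z_n\|\le n^{1/4}.$$
For each $\delta>0$, all large indices are $\delta$-good a.s. on $E_\Gamma$. The bounds in Steps 1–3 are nonrandom and independent of $n_0$. We write $o_\delta(1)$ for a quantity that tends to zero with $\delta$.

**Step 1: an equation for the tracking error.** Put
$$l_n=\Lambda(\check y_n,\log n),\qquad\nu_n=(x_n-l_n)/\sqrt{a(n)}.$$
At large good indices,

$$\|\beta_n/\sqrt{a(n)}-\nu_n\|\le K\epsilon_n\|Z_n\|.\tag{17}$$

Interpolate $\check y_n$ linearly on the clock $\tau=\log n$. By (11), on the step following a good index $n$,

$$\tau\check y'=\bar g(z_n)+O\big(n^{-1/2}(1+\|Z_n\|)\big).\tag{18}$$

The function $l(\tau)=\Lambda(\check y(\tau),\tau)$ satisfies
$$l'=\varphi^{-1}\bar h(l,\check y)-\mathcal D\Lambda+\tau^{-1}\nabla_y\Lambda\,\big[\tau\check y'-\bar g(l,\check y)\big].$$
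Both $l$ and $\check y$ move by $O(1/n)$ during the step, and $\|\check y_n-y_n\|\le K\epsilon_nn^{-1/2}\|Z_n\|$. Since $\epsilon_n=\varphi/\log n$, integration gives
$$l_{n+1}-l_n=a(n)\Big[\bar h(l_n,y_n)+O(n^{-c})+O(\epsilon_nn^{-1/2})\big(1+\|Z_n\|+\|\nu_n\|\big)\Big].$$
Subtract this from (2), use the integral form of the mean value theorem, and divide by $\sqrt{a(n+1)}$. With a superscript $f$ denoting the first $d_1$ coordinates, we get

$$\nu_{n+1}=(I+a(n)\hat A_n)\nu_n+a(n)q_n+W^f_{n+1}-W^f_n,\tag{19}$$

where
$$\|\hat A_n-A(y_n)-\tfrac\varphi2I\|\le o_\delta(1)+o(1),\qquad\|q_n\|\le K\big(n^{1/2-c}+\epsilon_n(1+\|Z_n\|)\big).$$
The error proportional to $\epsilon_n\|\nu_n\|$ has been absorbed into $\hat A_n$.

Let $v_n=\nu_n-Z_n^f$ and $\Pi_{k,n}=(I+a(n-1)\hat A_{n-1})\cdots(I+a(k)\hat A_k)$. Over any stretch of good indices,

$$v_n=\Pi_{m,n}v_m+\sum_{k=m}^{n-1}a(k)\Pi_{k+1,n}q_k',\qquad\|q_k'\|\le K(k^{1/2-\gamma}+\|Z_k\|).\tag{20}$$

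**Step 2: the products.** Suppose all indices in $[k,n]$ are $\delta$-good, and put $r_j=\log j/\log n$. By (18), on the clock $\log\tau$ the path $\check y$ solves the slow o.d.e. with a perturbation of size $O(\delta)+o(1)$. For fixed $s_0>0$, Gronwall's inequality run backward from $n$ gives

$$\|y_j-\psi_{\log r_j}\hat y_n\|\le K(s_0)(\delta+o(1)),\qquad\max(k,n^{s_0})\le j\le n.\tag{21}$$

Define
$$F_y(s)=\int_s^1\big(\alpha(\psi_{\log r}y)+\tfrac12\big)\,dr.$$
We claim that, given $\eta>0$, for small $\delta$ and large $k$,

$$\|\Pi_{k,n}\|\le n^{F_{\hat y_n}(r_k)+\eta}.\tag{22}$$

By Schur triangularization, $\|e^{TA(y)}\|\le K(1+T)^{d_1}e^{\varphi\alpha(y)T}$ uniformly near $\Gamma$. Given $\eta'>0$, fix $T$ so large that the prefactor is at most $e^{\varphi\eta'T}$. Split the product into blocks of fast duration $T+o(1)$ and one shorter block. On each full block, $y_j$ varies by $o(1)$, so the block product differs from $e^{T(A(y_j)+\varphi I/2)}$ by $o_\delta(1)+o(1)$. Hence
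$$\log\|\Pi_{k,n}\|\le K(T)+\sum_{j=k}^{n-1}\frac{\alpha(y_j)+\frac12+3\eta'}j.$$
Use (21) for $j\ge n^{\eta'}$. The remaining terms contribute $O(\eta'\log n)$. Comparing the sum with the integral and taking $\eta'$ small proves (22).

**Step 3: parts (i) and (ii).** Let $\eta<1/4$. Suppose that all $k\in[N,n]$ are good and satisfy $\|Z_k\|\le k^\eta$. By (16),
$$F_y(s)+(\tfrac12-\gamma)s\le\tfrac12+\rho(y).$$
So (17), (20) and (22) give

$$\|\beta_n\|\le K(1+\|v_N\|)\,n^{\rho(\hat y_n)+2\eta}\log n.\tag{23}$$

Together with (9), this proves (i).

For (ii), choose $\eta$ with $\max\rho+4\eta<0$, and then $\delta$ small enough for (22). An asymptotically stable compact set has a smooth local Lyapunov function. After decreasing $\delta$, there is therefore $\delta'\in(0,\delta/2)$ with the following property. Any solution of $\dot y=\bar f(y)+p(t)$ with $\|p\|\le\delta'$ that starts within $\delta'$ of $\Gamma$ stays within $\delta/2$ of it, and converges to it if $p\to0$.

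Take $n_0=N$, so that $Z_N=0$ and $\|v_N\|\le\sqrt\varphi$, and work on the event in (10). For large $N$, the index $N$ is good. Suppose all indices in $[N,n]$ are good. By (23),
$$\|x_j-\lambda(y_j)\|\le j^{-\eta}+\sup_y\|\Lambda(y,\log j)-\lambda(y)\|,\qquad N\le j\le n.$$
The right side is nonrandom and tends to zero. By (18), $\check y$ is then a perturbed solution as above, so $\operatorname{dist}(\check y_{n+1},\Gamma)\le\delta/2$. By (11), $\|z_{n+1}-z_n\|$ and $\|z_{n+1}-\check z_{n+1}\|$ are $O(n^{-1/4})$. Thus $n+1$ is good.

By induction, all indices from $N$ on are good and the perturbation tends to zero. So $E_\Gamma$ occurs, and (10) gives the bound in (ii). If the noise has full support, the starting event has positive probability.

**Step 4: excitation.** From now on assume the hypotheses of (iii). Put $\mu(y)=A(y)+\varphi/2$. Fix $T,\theta>0$, and let $m$ be the last index with $t(m)\le t(n)-T$.

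On $E_\Gamma$, uniformly over $m\le k\le n$, we have $\hat A_k-\mu(y_m)\to0$ a.s. and $q_k\to0$ in probability. If also $|\nu_n|\le\theta$, Gronwall's inequality run backward in (19) shows that $\max_{m\le k\le n}|\nu_k|$ is bounded in probability. On this event, therefore,
$$\nu_n=e^{\mu(y_m)T}\nu_m+\int_0^Te^{\mu(y_m)(T-s)}\,d\tilde W^{m,f}(s)+o_P(1).$$
The first term is $\mathcal F_m$-measurable. The integral is a continuous functional of $\tilde W^m$, by integration by parts. By Lemma 2(ii), its conditional law approaches a nondegenerate Gaussian law.

Since $P(E_\Gamma|\mathcal F_m)\to1_{E_\Gamma}$ in $L^1$, the bound on a Gaussian density gives, for every real $\mu_0$,
$$\limsup_nP\big(E_\Gamma,\ \mu(y_n)\ge\mu_0,\ |\nu_n|\le\theta\big)\le K\theta\Big(\int_0^Te^{2\mu_0s}ds\Big)^{-1/2},$$
with $K$ independent of $T$ and $\theta$. First take $\mu_0<\min_\Gamma\mu$ and let $\theta\to0$. Then take $\mu_0=0$ and let $T\to\infty$. We obtain:

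(a) $1/|\nu_n|$ is bounded in probability on $E_\Gamma$ as $n\to\infty$;

(b) $P(E_\Gamma,\ \mu(y_n)\ge0,\ |\nu_n|\le\theta)\to0$ for every $\theta$.

**Step 5: amplification.** Here $\gamma=1/2$, so $F^*(y):=\max_sF_y(s)=\rho(y)+\frac12$. Fix $\eta>0$ and $y\in\Gamma$ with $F^*(y)\ge5\eta$.

We select a starting time as in Pliss's lemma. Choose $s_0>0$ with $\max_{[s_0,1]}F_y\ge F^*(y)-\eta$, and let $s$ maximize $F_y(r)+\eta r$ on $[s_0,1]$. Then $F_y(s)\ge F^*(y)-2\eta$, so $s<1$. Moreover,
$$F_y(s)-F_y(r)\ge\eta(r-s)\quad(s\le r\le1),\qquad\text{and so }-F_y'(s)\ge\eta.$$

Let $m=\lceil n^s\rceil$. By (21) and continuity, $y$ has a neighborhood $O$ in $\Gamma$ such that, on $E_\Gamma\cap\{\hat y_n\in O\}$ and for large $n$,
$$|\hat A_j/\varphi+F_y'(r_j)|\le\eta/3,\qquad m\le j\le n.$$
Shrink $O$ so that $F^*\le F^*(y)+\eta$ on it. On this event $\mu(y_m)>0$. Summing logarithms gives, for $m\le k\le n$,
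$$\log\Pi_{m,k}\ge\big(F_y(s)-F_y(r_k)\big)\log n-\frac\eta2\log\frac km-1\ge\frac\eta2\log\frac km-1.$$
In particular, $\Pi_{m,n}\ge n^{F^*(y)-3\eta}$ for large $n$. By (20),
$$\Big|\frac{v_n}{\Pi_{m,n}}-v_m\Big|\le K\sum_{k\ge m}\frac1k\Big(\frac km\Big)^{-\eta/2}(1+\|Z_k\|).$$
The right side has bounded expectation, while $|v_m|$ diverges in probability on this event, by (b) and (9). So, outside a set of vanishing probability, $|v_n|\ge n^{F^*(y)-3\eta}$ on the event, and hence $|\nu_n|\ge n^{F^*(\hat y_n)-5\eta}$.

Finitely many such neighborhoods cover $\{F^*\ge5\eta\}$. On the complement of this set, (a) gives $|\nu_n|\ge n^{-\eta}\ge n^{F^*(\hat y_n)-6\eta}$ outside a set of vanishing probability. Finally, (a) and (17) give $\beta_n/(\sqrt{a(n)}\,\nu_n)\to1$ in probability on $E_\Gamma$. With (i), this proves the limit in (iii).

**Step 6: periodic orbits.** Let $0<2\eta<\max\rho$. Since $\beta_n\to0$ on $E_\Gamma$, the limit just proved gives
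$$P(E_\Gamma,\ \rho(\hat y_n)>\eta)\to0.$$
By periodicity, there are $s_1,\dots,s_J\in(0,1]$ such that $\max_i\rho(\psi_{\log s_i}y)>2\eta$ for every $y\in\Gamma$. By (21), a.s. on $E_\Gamma$ and for all large $n$, one of the indices $j=\lceil n^{s_i}\rceil$ has $\rho(\hat y_j)>\eta$. A union bound gives $P(E_\Gamma)=0$. ∎
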